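# A Constant-Competitive Truthful-in-Expectation Spectrum Auction for Heterogeneous Channels under Sensing Inaccuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a cognitive radio network sells transmission slots to secondary users (SUs), who arrive online with private valuations and deadlines. Channels differ in how often they are sensed idle and in how often that verdict is wrong, and every collision incurs a penalty. A greedy auction is known to obtain half of the optimal social welfare on identical channels, but it has no guarantee once two channels differ. In this paper, we consider single-slot requests and any number $C$ of independent channels, each i.i.d. over time with arbitrary known statistics. SUs cannot report an early arrival or a late deadline. We give an online auction that is incentive compatible in expectation, has non-negative expected revenue, and is $1/48$-competitive. We then show that the expectation over channel states cannot be removed. If incentive compatibility must hold on every channel sample path, the achievable ratio is $O(1/\log C)$. If it must also hold for every outcome of the auction's coins, the best ratio is $\Theta(1/C)$. For reliable service with an arbitrary convex cost that is the same in every slot, our method gives a deterministic truthful auction that is $1/5$-competitive.

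## I. Introduction

An operator that resells spectrum holes draws on channels of very different quality. It observes its own channels exactly. Other channels must be sensed, and a sensing error causes a collision with a primary user, for which the operator pays. An auction for this market should obtain high social welfare, give SUs no reason to misreport, and cover the operator's penalties.

Li, Zheng, Ekici and Shroff [1] introduced this problem. They computed the offline optimum by dynamic programming and proposed a greedy online auction with critical prices. They proved that it is $1/2$-competitive on homogeneous channels. For heterogeneous channels, they evaluated welfare numerically and added a reservation price to protect revenue over long horizons. *This leaves open whether the three goals can be met together when channels differ.*

Two channels already show the difficulty. Suppose that one never collides but is rarely idle, and that the other is often available and costs $c$ in expected penalties per served request. The greedy auction almost always puts a lone patient request of valuation $c+\epsilon$ on the second channel. It gains about $\epsilon$, whereas waiting gains about $c$. However, a request that is told to wait may be displaced by later arrivals, so it prefers to report an early deadline. Promising it the cheap channel removes this incentive, but may shut out a far more valuable request.

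Earlier work does not resolve this conflict. Hajiaghayi et al. [2] give a truthful $1/2$-competitive auction when service is free. Blum et al. [3] and Huang and Kim [4] allow increasing production costs and general valuations. Their buyers must be answered on arrival, and their guarantees depend on the cost function. Online scheduling with convex costs is studied without incentive constraints in [5], [6]. Hayakawa et al. [7] give truthful mechanisms with varying marginal costs and evaluate their welfare by simulation. Impossibility results for other markets with online supply appear in [8], [9].

In this paper, we group the channels, cheapest first, into blocks of doubling capacity. Future capacity in a block is promised only to requests whose valuations exceed the cost of the next block. A more valuable request that arrives later can then fall back on that larger block. Our contributions are the following.

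- We give an online auction that is incentive compatible in expectation, has non-negative expected revenue on every input, and is $1/48$-competitive (Theorem V.1). The channels are independent and i.i.d. over time, and otherwise arbitrary. To our knowledge, this is the first constant ratio for an incentive compatible auction in the heterogeneous model of [1].
- For reliable service with any time-invariant convex cost, we obtain a deterministic truthful $1/5$-competitive auction with no deficit (Corollary V.2).
- We show that no constant ratio is possible under the sample-path notion of incentive compatibility used in [1], even with randomization (Propositions VI.1 and VI.2).

Several ingredients come from earlier work. The doubling blocks are related to the twice-the-index prices of [3]. Our rounding follows Alaei [10], and the use of exact scaling to preserve truthfulness follows Lavi and Swamy [11]. Random splitting of the bidders goes back to [12], and the payment formula is Myerson's [13]. The separated time scales in Section VI resemble the unknown-horizon construction of [14].

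Section II presents the model, and Section III reduces the problem to a fractional one. Section IV gives the online algorithms, and Section V turns them into an auction. Section VI proves the impossibility results, and Section VII concludes.

## II. System Model and Problem Formulation

We use the model of [1]. Time is slotted and there are $C$ channels. In each slot, channel $k$ is sensed idle with probability $q_k>0$. Given that it is sensed idle, it is actually idle with probability $p_k>0$. The operator's own channels have $p_k=1$. These parameters are known, and outcomes are independent across channels and slots.

Request $i$ is a triple $(a_i,d_i,w_i)$. It has valuation $w_i\ge0$ for one successful transmission in its *window* $[a_i,d_i]$. The requests are arbitrary but fixed in advance, and the operator learns each one on arrival.

In each slot, the operator matches unserved requests to channels sensed idle, with at most one channel per request and one request per channel. If the channel is idle, the request is served. Otherwise the operator pays a penalty $Q>0$ and the request remains. Define
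$$v_k=q_kp_k,\qquad c_k=Q(1-p_k)/p_k,$$
so that $p_k=Q/(Q+c_k)$. We index the channels so that $c_1\le\dots\le c_C$, and hence $p_1\ge\dots\ge p_C$.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $p_k$ | Probability that channel $k$ is idle, given that it is sensed idle |
| $v_k$ | Probability that channel $k$ is sensed idle and is idle |
| $c_k$ | Expected penalty per request served on channel $k$ |
| $x_{ikt}$ | Planned service of request $i$ on channel $k$ in slot $t$ |
| $X_i$ | Total planned service of request $i$ |

*Social welfare* is the total valuation of the served requests minus the penalties. *Revenue* is the total payment minus the penalties. Let $\mathrm{OPT}$ be the largest expected welfare of a policy that knows all requests in advance, but not the channel outcomes. An auction is *$\rho$-competitive* if its expected welfare under truthful bids is at least $\rho\,\mathrm{OPT}$ for every request set.

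As in [1], [2], an SU may submit any bid $(\hat a_i,\hat d_i,\hat w_i)$ with $a_i\le\hat a_i\le\hat d_i\le d_i$. A served request pays an amount in $[0,\hat w_i]$ at its reported deadline, and its utility is $w_i$ minus that payment. An unserved request pays nothing and has utility zero.

We consider three notions of incentive compatibility (IC). Each requires that, for all fixed bids of the other SUs, truthful bidding maximizes utility in the stated sense.

1. *IC in expectation:* in expectation over the channel outcomes and the auction's coins.
2. *Path-wise IC:* for every sample path of channel outcomes, in expectation over the coins.
3. *Dominant-strategy IC (DSIC):* for every sample path and every outcome of the coins.

Each notion implies the preceding one. For deterministic auctions, the last two coincide with the definition in [1]. Under these two notions we allow payments to depend on the realized channel states, as the critical prices of [1] do.

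## III. Offline Benchmark and Fractional Plans

In this section, we remove the channel randomness from the problem at the cost of a factor 3. A *plan* is a vector $x=(x_{ikt})\ge0$ that vanishes outside the windows and satisfies
$$\sum_i x_{ikt}\le v_k\quad\text{for all }k,t,\tag{1}$$
$$\sum_k x_{ikt}/p_k\le1\quad\text{for all }i,t,\tag{2}$$
$$X_i:=\sum_{k,t}x_{ikt}\le1\quad\text{for all }i.\tag{3}$$
Its welfare is $W(x)=\sum_{i,k,t}(w_i-c_k)x_{ikt}$.

**Lemma III.1.** *For any policy, let $x_{ikt}$ be the probability that request $i$ is served on channel $k$ in slot $t$. Then $x$ is a plan, the expected penalty is $\sum_{i,k,t}c_kx_{ikt}$, and the expected welfare is $W(x)$.*

*Proof.* An assignment to channel $k$ succeeds with probability $p_k$, whatever the policy has observed. Hence $i$ is assigned to $k$ in slot $t$ with probability $x_{ikt}/p_k$. These probabilities sum to at most $q_k$ over $i$ and to at most 1 over $k$, which gives (1) and (2). A request is served at most once, which gives (3). The expected penalty of the assignment is $Q(1-p_k)x_{ikt}/p_k=c_kx_{ikt}$. ∎

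Let $x^*$ be the plan of an optimal offline policy. Call a pair $(i,k)$ *near* if $c_k<w_i\le2c_k$, and *far* if $w_i>2c_k$. Let $W_{\rm near}$ and $W_{\rm far}$ be the contributions of these pairs to $W(x^*)$. The other pairs contribute at most zero, so
$$\mathrm{OPT}\le W_{\rm near}+W_{\rm far}.\tag{4}$$

A plan is computed *online* if its entries for slot $t$ depend only on the bids received by slot $t$, and possibly on coins. In particular, it does not depend on channel outcomes. Algorithm III.1 implements such a plan. A request is *free* if it is unserved and has not yet been assigned in the current slot.

> **Algorithm III.1: Rounding**
>
> In each slot $t$, for $k=1,\dots,C$:
> 1. Draw at most one candidate, choosing request $i$ with probability $x_{ikt}/v_k$.
> 2. If channel $k$ is sensed idle and the candidate $i$ is free, assign $i$ to $k$ with probability $1/(3f_{ikt})$, where
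> $$f_{ikt}=1-\frac13\sum_{s<t}\sum_l x_{ils}-\frac13\sum_{l<k}\frac{x_{ilt}}{p_l}.$$

**Lemma III.2.** *Algorithm III.1 serves request $i$ on channel $k$ in slot $t$ with probability exactly $x_{ikt}/3$.*

*Proof.* Step 1 is well defined by (1). Step 2 is well defined because (2) and (3) give $f_{ikt}\ge1/3$.

We show by induction on $(t,k)$ that $i$ is assigned to $k$ in slot $t$ with probability $x_{ikt}/(3p_k)$. The request is not free exactly when it was served in an earlier slot or assigned to an earlier channel in this slot. These events are disjoint, so by the induction hypothesis it is free with probability $f_{ikt}$. Being free is independent of the current state of channel $k$ and of the current draw. The assignment probability is therefore
$$\frac{x_{ikt}}{v_k}\cdot q_k\cdot f_{ikt}\cdot\frac1{3f_{ikt}}=\frac{x_{ikt}}{3p_k}.$$
The assignment succeeds with probability $p_k$. ∎

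## IV. Online Algorithms

In this section, we compute one online plan for the near pairs and another for the far pairs. Both use the following procedure.

An *offer* to a request is a triple $(t,p,g)$ consisting of a slot, a success probability and an amount. The request may accept any $y\in[0,g]$, which adds $y/p$ to its *load* in slot $t$. A choice of accepted amounts is *admissible* if their total is at most 1 and the load in each slot is at most 1.

The procedure FILL scans a list of offers and accepts as much of each as admissibility allows. In all our lists, the offers for any one slot appear in non-increasing order of $p$.

**Lemma IV.1.** *From every prefix of its list, FILL accepts the largest total that any admissible choice can accept from that prefix.*

*Proof.* This is clear if the total is 1. Otherwise the bound on the total has never restricted FILL. In each slot it has then run the greedy algorithm for a fractional knapsack, taking the smallest load per unit first, which is optimal. ∎

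### A. With valuations near the channel cost

Place consecutive intervals $I_1,\dots,I_C$ of lengths $v_1,\dots,v_C$ on the positive real line, starting at 0, each closed on the right. Define the *blocks*
$$B_j=\big((2^{j-1}-1)v_1,\ (2^j-1)v_1\big],\qquad b_j=|B_j|=2^{j-1}v_1,$$
for $j=1,\dots,J$, where $J$ is the largest integer with $(2^J-1)v_1\le\sum_kv_k$.

Let $\bar c_j$ and $\bar p_j$ be the parameters of the channel whose interval contains the right end of $B_j$. Every channel that meets $B_j$ has $c_k\le\bar c_j$ and $p_k\ge\bar p_j$. We have $\bar c_1=c_1$, and we put $\bar c_{J+1}=\infty$. The channels cheaper than $\bar c_{j+1}$ lie to the left of $(2^{j+1}-1)v_1$, so
$$\sum_{k:\,c_k<\bar c_{j+1}}v_k\le4b_j.\tag{5}$$

> **Algorithm IV.1: Queues with Capped Priorities**
>
> 1. Queue $j$ contains the requests with $w_i>\bar c_j$. Order it by decreasing $\min\{w_i,\bar c_{j+1}\}$. Break ties by earlier arrival, and then by a fixed index.
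> 2. In each slot $t$, go through the members of queue $j$ whose windows contain $t$, in order. Give $i$ the *grant*
> $$g_{ijt}=\min\Big\{\bar p_j,\ \ 1-\sum_{s<t}g_{ijs},\ \ b_j-\sum_{h\text{ ahead of }i}g_{hjt}\Big\}.$$
> All other grants are zero.
> 3. For each request $i$, run FILL on the offers $(t,\bar p_j,g_{ijt})$, ordered by $j$ and then by $t$. Let $y_{ijt}$ be the accepted amounts.
> 4. Set $x_{ikt}=\sum_jy_{ijt}\,|I_k\cap B_j|/b_j$.

A declined grant is not passed on to another request. The queues therefore run independently of each other and of Step 3.

Let $X_i^m=\sum_{j\le m}\sum_ty_{ijt}$, so that $X_i=X_i^J$. The grants that a request receives from a single queue form an admissible choice. Lemma IV.1 thus gives
$$X_i^m\ge\sum_tg_{ijt}\qquad\text{for all }j\le m.\tag{6}$$

Step 3 uses grants for future slots, so we first check that it can be carried out in time.

**Lemma IV.2.** *Algorithm IV.1 computes a plan online.*

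*Proof.* Constraint (1) follows from $\sum_iy_{ijt}\le b_j$. Constraints (2) and (3) follow from admissibility, since $p_k\ge\bar p_j$ whenever $I_k$ meets $B_j$.

All grants for slots up to $t$ depend only on bids received by $t$. Let $m$ be the last queue that contains $i$. For $j<m$ we have $w_i>\bar c_{j+1}$, so $i$ has the largest possible key in queue $j$. Every request ahead of $i$ in that queue has therefore arrived by $a_i$. The grants of $i$ depend only on its window and on the requests ahead of it. Hence all its grants from queues $j<m$, including future ones, are known at $a_i$. The grants from queue $m$ come last in its list, in time order, and can be processed as they appear. ∎

**Proposition IV.1.** *The plan of Algorithm IV.1 satisfies*
$$W(x)\ge\sum_{i,j,t}(w_i-\bar c_j)y_{ijt}\ge W_{\rm near}/6.$$

*Proof.* The first inequality holds because $c_k\le\bar c_j$ whenever $I_k$ meets $B_j$. For the second, define
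$$A(\lambda)=\sum_{i,j,t:\ \bar c_j<\lambda<w_i}y_{ijt},\qquad 
A^*(\lambda)=\sum_{\substack{i,k,t:\ c_k<\lambda<w_i\\ (i,k)\text{ near}}}x^*_{ikt}.$$
The middle expression in the statement equals $\int_0^\infty A$, and $W_{\rm near}=\int_0^\infty A^*$. Both functions vanish below $c_1$. It thus suffices to prove $A^*(\lambda)\le6A(\lambda)$ when $\bar c_j<\lambda<\bar c_{j+1}$.

The requests with $w_i>\lambda$ form a prefix $D$ of queue $j$, because the cap $\bar c_{j+1}$ exceeds $\lambda$. Let $G=\sum_{i\in D}\sum_tg_{ijt}$. By (6),
$$G\le\sum_{i\in D}X_i^j=A(\lambda).$$
Call a slot *full* if queue $j$ grants its whole capacity $b_j$ to $D$ in that slot. By (1) and (5), each full slot contributes at most $4b_j$ to $A^*(\lambda)$. All full slots together contribute at most $4G$.

It remains to bound the contribution of each $i\in D$ in the other slots. If $\sum_tg_{ijt}=1$, this contribution is at most $\sum_tg_{ijt}$ by (3). Otherwise, in any slot of its window that is not full, neither of the last two terms in Step 2 attains the minimum. Hence $g_{ijt}=\bar p_j$. For a near pair $(i,k)$ we have $\bar c_j<w_i\le2c_k$, so
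$$p_k=\frac Q{Q+c_k}\le\frac{2Q}{Q+\bar c_j}=2\bar p_j.\tag{7}$$
By (2), request $i$ contributes at most $2\bar p_j=2g_{ijt}$ in this slot. The slots that are not full thus contribute at most $2G$, and $A^*(\lambda)\le6G\le6A(\lambda)$. ∎

### B. With valuations far above the channel cost

For far pairs, (7) can fail. An urgent request may need a reliable channel, and no amount of unreliable capacity can replace it. We therefore need an allocation by valuation, whose payments may fall short of its penalties. To cover them, Algorithm IV.2 opens a unit of capacity for bidding only after an identical unit has been sold in advance at twice its cost.

> **Algorithm IV.2: Advance Sales and Matched Bidding**
>
> 1. Independently make each request a *buyer* with probability $2/5$, and a *bidder* otherwise.
> 2. Give each channel-slot pair $(k,t)$ a stock of $v_k/2$. Process buyers on arrival, breaking ties by index. Offer buyer $i$ the remaining stock of each $(k,t)$ with $2c_k<w_i$ and $t$ in its window. It runs FILL, ordered by $k$ and then by $t$.
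> 3. After processing the buyers that arrive in slot $t$, let $s_{kt}$ be the amount of $(k,t)$ sold. Open a second stock of $(k,t)$, of size $s_{kt}$.
> 4. In slot $t$, process the bidders whose windows contain $t$ by decreasing valuation, breaking ties by index. Offer bidder $i$ the remaining second stock of each $(k,t)$ with $2c_k<w_i$, in order of $k$. It continues its run of FILL on these offers.
> 5. Let $x_{ikt}$ be the amount of $(k,t)$ accepted by $i$.

An offer of $(k,t)$ has success probability $p_k$. The algorithm is online. Its output is a plan, by admissibility and because $2s_{kt}\le v_k$.

**Proposition IV.2.** *The plan of Algorithm IV.2 satisfies $E[W(x)]\ge W_{\rm far}/10$.*

*Proof.* In this proof, set $x^*$ to zero outside the far pairs. Let $\sigma_{ikt}\in[0,1]$ be the fraction of the first stock of $(k,t)$ sold to buyers that precede $i$ in arrival order. It is independent of the coin of $i$, and $\sigma_{ikt}\le2s_{kt}/v_k$.

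*Buyers.* The amounts $x^*_{ikt}(1-\sigma_{ikt})/2$ are admissible for buyer $i$. They do not exceed its offers, since $x^*_{ikt}\le v_k$. Lemma IV.1 gives
$$X_i\ge\frac12\sum_{k,t}x^*_{ikt}(1-\sigma_{ikt}).\tag{8}$$

*Bidders.* Put $z_{ikt}=x^*_{ikt}\sigma_{ikt}$. Then $z$ satisfies (2) and (3), and $\sum_iz_{ikt}\le2s_{kt}$. Fix $\lambda>0$. Let $D$ be the set of bidders with $w_i>\lambda$, and let $G=\sum_{i\in D}X_i$. Call $(k,t)$ *full* if $D$ accepts its entire second stock. The $z$-mass of $D$ on full pairs is at most $2G$.

We claim that each $i\in D$ has $z$-mass at most $X_i$ on the other pairs. This is clear if $X_i=1$. Otherwise, fix a slot $t$ of its window. Let $k$ be the first channel with $2c_k<w_i$ for which $(k,t)$ is not full. If there is none, the slot contributes nothing. All bidders ahead of $i$ belong to $D$, so $i$ declined part of the offer of $(k,t)$. Its load in slot $t$ had therefore reached 1 on channels $l\le k$, and so it accepted at least $p_k$ in this slot. On the other hand, $\sum_{l\ge k}z_{ilt}\le p_k$ by (2). Summing over $t$ proves the claim.

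The total $z$-mass of $D$ is thus at most $3G$. Integrating over $\lambda$ gives
$$\sum_{i\text{ bidder}}w_iX_i\ge\frac13\sum_{i\text{ bidder}}w_i\sum_{k,t}x^*_{ikt}\sigma_{ikt}.\tag{9}$$

Now take expectations in (8) and (9). Since $\frac25\cdot\frac12=\frac35\cdot\frac13=\frac15$, the terms in $E[\sigma_{ikt}]$ cancel, and
$$E\Big[\sum_iw_iX_i\Big]\ge\frac15\sum_{i,k,t}w_ix^*_{ikt}\ge\frac{W_{\rm far}}5.$$
The algorithm uses only pairs with $c_k<w_i/2$, so $W(x)\ge\frac12\sum_iw_iX_i$. ∎

## V. Achieving Incentive Compatibility

In this section, we combine the two plans with a payment scheme. Fix the choice of algorithm, the buyer and bidder labels, the other bids and the reported window of request $i$. Write $X_i(z)$ for its total planned service when it reports valuation $z$.

**Auction 1.**

**(i)** Choose Algorithm IV.1 with probability $3/8$, and Algorithm IV.2 otherwise. Run it on the bids, and allocate channels by Algorithm III.1.

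**(ii)** If request $i$ is served, charge it at its reported deadline
$$\hat w_i-\frac1{X_i(\hat w_i)}\int_0^{\hat w_i}X_i(z)\,dz.\tag{10}$$

The function $X_i(z)$ depends only on bids received by that deadline. It is a step function whose jumps lie among the other valuations and the numbers $c_k$ and $2c_k$. The auction therefore runs in time polynomial in the number of requests, the horizon, $C$ and $J\le\log_2(1+C/v_1)$.

### A. Incentive Compatibility for SUs

We start with a monotonicity property.

**Lemma V.1.** *Fix the other bids and the labels. If request $i$ enlarges its window or raises its valuation, then $X_i$ does not decrease under either algorithm. Under Algorithm IV.1, no $X_i^m$ decreases.*

*Proof.* In each queue, among the buyers, and among the bidders, requests are processed in an order that is the same for all slots. The initial capacity does not depend on the bid of $i$. For a bidder, this is because the second stocks are determined by the buyers alone. What a request removes from that capacity depends only on its own bid and on the requests ahead of it.

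The change preserves the relative order of the other requests and can only move $i$ forward. Thus the capacity left for $i$ can only grow, and $i$ remains eligible wherever it was. Under Algorithm IV.2 its offers can only grow, and Lemma IV.1 applies.

Under Algorithm IV.1, suppose first that its new grants from some queue $j\le m$ total 1. Then the new $X_i^m$ equals 1 by (6). Otherwise, wherever $i$ is eligible in these queues, its new grant is the minimum of $\bar p_j$ and the capacity left for it. This is at least the old grant, and Lemma IV.1 applies again. ∎

**Proposition V.1.** *Auction 1 is IC in expectation, and every payment lies in $[0,\hat w_i]$.*

*Proof.* The payment bounds hold because $X_i(z)$ is non-negative and non-decreasing. Condition on the algorithm and the labels. By Lemma III.2, request $i$ is served with probability $X_i(\hat w_i)/3$. Its expected utility is
$$\frac13\Big[(w_i-\hat w_i)X_i(\hat w_i)+\int_0^{\hat w_i}X_i(z)\,dz\Big]\le\frac13\int_0^{w_i}X_i(z)\,dz.$$
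The inequality follows from monotonicity, and it is an equality at $\hat w_i=w_i$. By Lemma V.1, the right side is largest for the largest permitted window, which is the true one. ∎

### B. Non-negative Revenue for the Operator

**Proposition V.2.** *Auction 1 has non-negative expected revenue for every set of bids.*

*Proof.* Condition on the algorithm and the labels, and write $w_i$ for the reported valuations. The expected payment of $i$ is $\Pi_i/3$, where
$$\Pi_i=w_iX_i(w_i)-\int_0^{w_i}X_i(z)\,dz.$$
By Lemmas III.1 and III.2, it suffices to show that $\sum_i\Pi_i\ge\sum_{i,k,t}c_kx_{ikt}$.

Under Algorithm IV.1, a bid $z\le w_i$ enters only the queues with $\bar c_j<z$. Applying Lemma V.1 to these queues gives
$$X_i(z)\le\sum_{j:\,\bar c_j<z}\sum_ty_{ijt},$$
where $y$ refers to the bid $w_i$. Integrating over $z$, we obtain
$$\Pi_i\ge\sum_{j,t}\bar c_jy_{ijt}\ge\sum_{k,t}c_kx_{ikt}.\tag{11}$$

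Under Algorithm IV.2, lowering a buyer's bid to $z$ cuts its list to the prefix with $2c_k<z$. Hence $X_i(z)=\sum_{k:\,2c_k<z}\sum_tx_{ikt}$, and $\Pi_i=\sum_{k,t}2c_kx_{ikt}$. Summing over buyers gives $2\sum_{k,t}c_ks_{kt}$. This covers the whole plan, since $\sum_ix_{ikt}\le2s_{kt}$. Bidders have $\Pi_i\ge0$. ∎

### C. Main Result and Discussion

**Theorem V.1.** *In the model of Section II, for all channel parameters and all request sets, Auction 1 is IC in expectation, never charges more than the reported valuation, has non-negative expected revenue, and is $1/48$-competitive.*

*Proof.* Only the ratio remains to be shown. By Lemmas III.1 and III.2, Propositions IV.1 and IV.2, and (4), the expected welfare is at least
$$\frac13\Big(\frac38\cdot\frac{W_{\rm near}}6+\frac58\cdot\frac{W_{\rm far}}{10}\Big)=\frac{W_{\rm near}+W_{\rm far}}{48}\ge\frac{\mathrm{OPT}}{48}.\qquad∎$$

The second algorithm is needed only when reliabilities differ widely.

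**Corollary V.1.** *Suppose that $p_1\le2p_C$, which holds in particular if all $p_k\ge1/2$. Then always choosing Algorithm IV.1 gives the guarantees of Theorem V.1 with ratio $1/18$.*

*Proof.* Nearness was used only in (7), which now holds for all $k$ and $j$. Proposition IV.1 therefore holds with $\mathrm{OPT}$ in place of $W_{\rm near}$. Propositions V.1 and V.2 were proved for each algorithm separately. ∎

The queues also apply outside spectrum markets.

**Corollary V.2.** *Suppose that service never fails, and that serving $n\le C$ requests in any slot costs $c_1+\dots+c_n$, where $0\le c_1\le\dots\le c_C$ are arbitrary. For the requests and misreports of Section II, there is a deterministic DSIC auction that has no deficit and is $1/5$-competitive.*

*Proof.* Run Algorithm IV.1 with these costs and $v_k=p_k=1$. An optimal schedule is a plan for these parameters. All grants and accepted amounts are 0 or 1, so no rounding is needed. When $y_{ijt}=1$, serve $i$ in slot $t$ with a separate unit of block $j$, at cost at most $\bar c_j$, and charge (10).

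Inequality (7) improves to $p_k=\bar p_j$ for all pairs. The proof of Proposition IV.1 then covers all of $\mathrm{OPT}$ with factor $4+1$. The proof of Proposition V.1, without the factor $1/3$, gives DSIC. Inequality (11) rules out a deficit. ∎

*Remark:* Corollary V.2 needs the costs to be time-invariant. Suppose that one unit costs 1 in slot 1 and 0 in slot 2, and consider a deterministic DSIC auction with a positive ratio. It must serve a lone request $(1,1,1+\epsilon)$. It must also give slot 2 to a sufficiently valuable late arrival. It therefore has to serve $(1,2,1+2\epsilon)$ in slot 1, since otherwise that request could gain by reporting $(1,1,1+\epsilon)$. If nobody else arrives, it obtains $2\epsilon$ instead of $1+2\epsilon$. So no positive ratio is possible.

## VI. Limits of Incentive Compatibility on Every Sample Path

In this section, we show that Theorem V.1 fails under both stronger notions of IC. The impossibility proofs use a single request and place no condition on revenue.

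Fix costs $0\le c_1<\dots<c_C$. Let $Q=1$ and $p_k=1/(1+c_k)$. For a large integer $M$, set
$$q_k=M^{-2(C-k)-1},\qquad L_k=M^{2(C-k)+2}.$$
Cheaper channels are thus much rarer. In the first $L_k$ slots, channel $k$ is likely to be available, while the cheaper channels are not.

Consider any auction on the single request $(1,L_k,w)$. For $l\ge k$, let $S_{kl}(w)$ be the probability that the request is served by slot $L_l$, and write $S_k=S_{kk}$. Below, $o(1)$ denotes a term that vanishes as $M\to\infty$ for fixed costs, uniformly over auctions and bounded $w$.

**Lemma VI.1.**

*(a) If the auction is $\rho$-competitive, then*
$$\rho\,(w-c_k)^+\le(w-c_k)S_k(w)-\sum_{l>k}(c_l-c_{l-1})S_{kl}(w)+o(1).$$

*(b) If it is path-wise IC, then $\int_0^wS_{kl}\ge\int_0^wS_l$ for all $l>k$.*

*(c) If it is DSIC, then $S_{kl}(w)\ge S_l(w')$ for all $l>k$ and $w'<w$.*

*Proof.* (a) Using only channel $k$ shows that $\mathrm{OPT}\ge(1-e^{-p_kM})(w-c_k)^+$. By Lemma III.1, the auction's welfare is the expectation of $w-c_\kappa$ on the event of service, where $\kappa$ is the serving channel.

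With probability at least $1-C^2/M$, for every $l$, no channel of index below $l$ is sensed idle by slot $L_l$. On this event, service in slot $\tau\le L_k$ implies
$$c_\kappa\ge c_k+\sum_{l>k}(c_l-c_{l-1})\mathbf 1\{\tau\le L_l\}.$$
Taking expectations proves (a).

(b) We use the following fact [13]. If truthful reporting of a valuation is optimal and valuation zero has utility zero, then the service probability is non-decreasing in the valuation, and the truthful utility is its integral from zero.

Given a sample path $\omega$, let $\omega'$ agree with it through slot $L_l$ and have all channels sensed busy afterwards. This is a possible path, since every $q_k<1$. The auction is online, so for either reported deadline, being served on $\omega'$ is the same event as being served by slot $L_l$ on $\omega$.

A request with deadline $L_k$ may report $L_l$. On $\omega'$, its truthful utility is therefore at least that of the request with deadline $L_l$. Writing both utilities as integrals and averaging over $\omega$ proves (b).

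(c) Fix the coins as well. The two service probabilities on $\omega'$ are now non-decreasing functions with values in $\{0,1\}$. If the one for deadline $L_l$ equals 1 at $w'$, its integral up to $w$ is positive. The integral for deadline $L_k$ is then positive too, so that function equals 1 at $w$. Averaging proves (c). ∎

**Proposition VI.1.** *For every $C$ and $\epsilon>0$, there are $C$ channels on which no DSIC auction is $(1/C+\epsilon)$-competitive. For any $C$ channels, some randomized DSIC auction is $1/(2C)$-competitive.*

*Proof.* For $R>1$, take $c_k=1-R^{1-k}$ and $w_k=1+R^{-k}$. Then
$$w_k-c_k=R^{-k}(R+1),\qquad c_{k+1}-c_k=R^{-k}(R-1).$$
Apply Lemma VI.1(a) at $w_k$, keeping only the term $l=k+1$ of the sum. Since $w_{k+1}<w_k$, part (c) gives
$$\rho\le S_k(w_k)-S_{k+1}(w_{k+1})+\frac2{R+1}+o(1),$$
where $S_{C+1}=0$. Summing over $k$ yields $\rho\le1/C+2/(R+1)+o(1)$. Choosing $R$ and then $M$ large proves the first claim.

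For the second claim we use a result of [2]. With one free unit per slot, serving the most valuable pending request and charging its threshold valuation for being served is truthful for the misreports we allow. It obtains at least half of the optimal total valuation.

Choose a channel $k$ uniformly at random. Apply this auction on that channel to the requests with $w_i>c_k$, using valuations $w_i-c_k$ and adding $c_k$ to each price. Collisions leave the pending requests unchanged. On each sample path, this is therefore the auction of [2] on the slots where $k$ is sensed idle and is idle, so it is DSIC. It collects at least half of the total of $w_i-c_k$ over the requests that the optimal policy serves on channel $k$. Averaging over paths and over $k$, Lemma III.1 gives expected welfare at least $\mathrm{OPT}/(2C)$. ∎

Averaging over the auction's coins does not restore a constant ratio.

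**Proposition VI.2.** *For every $C\ge21$ and $\epsilon>0$, there are $C$ channels on which no path-wise IC auction is $\big(1/(\ln C-3)+\epsilon\big)$-competitive.*

*Proof.* Take $c_k=k$. Suppose that the auction is $\rho$-competitive, and put $u(k,w)=\int_0^wS_k$. For $w<k$, Lemma VI.1(a) gives $(k-w)S_k(w)\le o(1)$. Since $S_k\le1$, we get $u(k,k)=o(1)$, and hence
$$u(k,k+h)\le h+o(1).\tag{12}$$

Let $g\ge1$ be an integer with $k+g\le C+1$. Integrate Lemma VI.1(a) over $w\in[0,k+g]$. Using integration by parts and Lemma VI.1(b), we obtain
$$\frac{\rho g^2}2\le g\,u(k,k+g)-\int_0^{k+g}u(k,w)\,dw-\sum_{l>k}u(l,k+g)+o(1).$$
The function $u$ is non-negative and non-decreasing in $w$. Therefore
$$\frac{\rho g^2}2\le g\,u(k,k+g)-\sum_{h=1}^{g-1}\big[u(k,k+h)+u(k+g-h,k+g)\big]+o(1).\tag{13}$$

Define $U_h=\sum_{k=1}^{C-h+1}u(k,k+h)$ and $Z_g=\sum_{h=1}^gU_h$, with $Z_0=0$. Sum (13) over $k=1,\dots,C-g+1$. For a fixed $h$, each of the two bracketed terms runs through all but $g-h$ terms of $U_h$. By (12), each sums to at least $U_h-h(g-h)-o(1)$. Since $\sum_{h<g}h(g-h)=(g^3-g)/6$,
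$$\frac\rho2g^2(C-g+1)\le gZ_g-(g+2)Z_{g-1}+\frac{g^3-g}3+o(1).$$

Divide by $g(g+1)(g+2)$ and sum over $g=1,\dots,C$. The terms in $Z$ telescope, and (12) gives $Z_C\le C(C+1)(C+2)/6+o(1)$. Hence
$$\frac\rho2\sum_{g=1}^C\frac{g(C-g+1)}{(g+1)(g+2)}\le\frac{Z_C}{(C+1)(C+2)}+\frac C3+o(1)\le\frac C2+o(1).$$
Finally, $\frac g{(g+1)(g+2)}\ge\frac1{g+5}$ for $g\ge1$. The sum on the left is thus at least
$$(C+6)\ln\frac{C+6}6-C\ge C(\ln C-3).$$
It follows that $\rho\le1/(\ln C-3)+o(1)$, and we choose $M$ large. ∎

## VII. Conclusion

We studied online spectrum auctions on heterogeneous channels with sensing errors, where the channels are independent and i.i.d. over time. A constant fraction of the optimal social welfare, incentive compatibility and non-negative revenue can be obtained together, each in expectation. No constant fraction is possible when incentive compatibility is required on every channel sample path.

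Three questions remain. First, we have not determined the best constant, and $1/48$ is unlikely to be tight. Second, for path-wise IC our bounds leave a gap between $1/(2C)$ and $O(1/\log C)$. Third, our blocks rely on the supply having the same distribution in every slot. We do not know whether a constant ratio with IC in expectation is possible when channel statistics vary over time or channel states are correlated.
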